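# Doubly exponential iteration complexity of monotone penalty boundary sequential convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalty boundary sequential convex programming linearizes non-convex constraints at points on their boundary in order to save iterations. This paper determines the worst-case order of the iteration count for all rules that (A) do not exceed the current value of the penalty function along a step and (B) achieve a fixed fraction of the decrease predicted by a linearized model. We construct a planar single-integrator problem with one circular obstacle, fixed convex quadratic costs and horizon $N$. Its cost has condition number 3, and the sublevel set used contains a single KKT point, which is uniformly nondegenerate. For any fixed penalty weight of at least 2, and from an explicit set of initial guesses with nonempty interior, every such rule converges to the optimum. However, it needs $2^{2^{N/2+O(1)}}$ iterations to bring the gap in the penalized cost below $1/100$. From one specially prepared guess, (A) alone forces a doubly exponential count. Conversely, for any fixed rational quadratic stage data and penalty weight, uniformly bounded iterates satisfying (B) come within a fixed distance of a stationary point of the penalty function in $2^{2^{O(N)}}$ iterations.

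**Keywords:** Non-convex optimal control; Sequential convex programming; Boundary linearization; Iteration complexity; Trajectory planning

## 1. Introduction

Sequential convex programming (SCP) solves a non-convex optimal control problem through a series of convex programs. Each program can be solved in predictable time, so the running time on board depends mainly on how many are needed.

Liu and Lu [2] linearize concave constraints at the current iterate. Mao et al. [3] first project the iterate onto each obstacle, and the convex feasible set algorithm [4] uses related inner approximations. Zhang, Jin and Li [1] combine an approximation point on the constraint boundary with penalized slack variables, which also appear in the penalty convex-concave procedure [5]. They prove global convergence to a Karush-Kuhn-Tucker (KKT) point, and they introduce the boundary point to reduce the number of iterations. This raises a question: can a good choice of that point turn convergence into a useful bound in terms of the horizon?

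For the unconstrained difference-of-convex algorithm, the worst-case number of iterations needed to reach a gradient of norm $\varepsilon$ is of order $\varepsilon^{-2}$ [6,7]. A small gradient does not imply that a solution is near, as explained in [9]. For reaching a solution, the closest lower bound known to us is due to Jarre [8]. On a quartic in $n$ variables with a unique stationary point, every piecewise linear descent path from a given start needs at least $0.72\cdot1.618^n$ segments to reduce the function value by 75%. Gradient descent can also lose exponential time near saddle points [10]. Both bounds are singly exponential.

We show that the worst case for SCP is doubly exponential, even with linear dynamics and one disc. The results concern iterations in exact arithmetic under a descent condition (A) and a progress condition (B), defined in Section 2. We verify both for plain linearization and for projection on our example. Any other formula for the boundary point, including that of [1], is covered whenever it meets these conditions. The contributions are as follows.

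- On one time-invariant planar problem, every rule satisfying (A) and (B) needs $2^{2^{N/2+O(1)}}$ iterations from an explicit set of initial guesses. This set includes a guess with two-decimal entries. Thus the best such rule improves on plain linearization by at most a bounded shift of the horizon (Theorem 1).
- Explicit bounds hold at short horizons for more accurately prepared guesses. For one feasible guess, (A) alone forces $2^{60}$ iterations at $N=16$, however the convex models are chosen (Theorem 2).
- For rational quadratic data and bounded iterates, (B) gives a doubly exponential upper bound for approaching a stationary point of the penalty function (Theorem 3).

Two known ideas enter the construction. The first is repeated squaring, a classical source of doubly exponentially small quantities and of highly degenerate minimizers [11–13]. Here it arises from the curvature of the obstacle, while the minimizer stays nondegenerate and the cost gap stays constant during the stall. The second is the slow motion of transition layers [14]. Our lower bounds adapt the energy method of Bronsard and Kohn [15] and the relaxation argument of Otto and Reznikoff [16].

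Section 2 defines the class of methods. Section 3 gives the construction and its geometry, and Section 4 proves the iteration bounds. Section 5 applies them to specific rules and trajectories, and Section 6 concludes.

## 2. Problem statement

### 2.1. Problem model

After linear dynamics are eliminated and other equalities are split into two inequalities, a discrete optimal control problem takes the form

$$\textbf{P0:}\qquad \min_{y\in\mathbb R^n} f(y)\quad\text{s.t.}\quad g_i(y)\le0,\quad i=1,\dots,p.$$

Norms are Euclidean, and $[t]_+=\max\{t,0\}$. Penalizing slack variables with weight $\tau$ gives the penalty function and its linearized model,

$$\Phi(y)=f(y)+\tau\sum_i[g_i(y)]_+,$$

$$\ell(y;d)=f(y)+\nabla f(y)^Td+\tau\sum_i[g_i(y)+\nabla g_i(y)^Td]_+ .$$

We use the standard predicted decrease

$$\Delta(y)=\Phi(y)-\min_d\{\ell(y;d)+3\|d\|^2\},$$

where the constant 3 is a normalization. The minimax theorem gives

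$$\Delta(y)=\min_{\lambda\in[0,\tau]^p}\Big\{\sum_i\big(\tau[g_i]_+-\lambda_ig_i\big)+\tfrac1{12}\Big\|\nabla f+\sum_i\lambda_i\nabla g_i\Big\|^2\Big\}.\tag{1}$$

A point is *stationary* if $\Delta(y)=0$. By (1), this means that $\nabla f+\sum_i\lambda_i\nabla g_i=0$ for some $\lambda\in[0,\tau]^p$ with $\lambda_i=0$ when $g_i<0$ and $\lambda_i=\tau$ when $g_i>0$. Feasible stationary points are KKT points.

### 2.2. Sequential convex programming with boundary points

Write $f$ and each $g_i$ as a convex plus a concave function. Linearizing the concave parts at points $z=(z_0,\dots,z_p)$ gives a convex function $M(\cdot\,;z)\ge\Phi$, and $y^{k+1}$ is a minimizer of it. *Plain linearization* takes every $z_i$ equal to $y^k$. Its model is denoted by $M(\cdot\,;y^k)$.

Call $z$ *admissible* if $M(y^k;z)=\Phi(y^k)$. For a convex cost, a feasible iterate and half-planes tangent to convex obstacles, this says that each half-plane contains the current waypoint.

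Our analysis uses only the following conditions, where $\eta\in(0,1]$ is fixed.

**(A)** $\Phi(y)\le\Phi(y^k)$ for all $y$ on the segment $[y^k,y^{k+1}]$.

**(B)** $\Phi(y^k)-\Phi(y^{k+1})\ge\eta\,\Delta(y^k)$.

**Lemma 1.** *Every admissible choice gives (A). Suppose that $M(y^k+d;y^k)\le\ell(y^k;d)+L\|d\|^2$ for all $d$, with $L\ge3$. Then any step that reduces $\Phi$ by at least a fraction $\sigma\in(0,1]$ of $\Phi(y^k)-\min M(\cdot\,;y^k)$ satisfies (B) with $\eta=3\sigma/L$.*

**Proof.** On the segment, convexity gives $\Phi\le M(\cdot\,;z)\le M(y^k;z)=\Phi(y^k)$. Next, let $d$ attain the minimum defining $\Delta(y^k)$, and put $t=3/L$. Convexity of $\ell$ gives

$$M(y^k+td;y^k)\le(1-t)\Phi(y^k)+t\big(\ell(y^k;d)+3\|d\|^2\big)=\Phi(y^k)-t\Delta(y^k).\qquad\square$$

A rule may use the entire history and even the optimal solution. Condition (A) also allows inexact subproblems, trust regions and changing decompositions, provided that the model is admissible and its value does not increase.

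## 3. A planning problem with one circular obstacle

### 3.1. Construction

Let $x_i=(a_i,b_i)\in\mathbb R^2$, $N\ge8$ and $\kappa=1/50$. Consider

$$\textbf{P1:}\qquad\begin{aligned}\min\ \ &\sum_{i=1}^N\Big[(a_{i-1}+b_i-1)^2+\|x_i\|^2-1\Big]+\kappa a_N^2\\ \text{s.t.}\ \ &x_0=(0,1),\quad x_i=x_{i-1}+u_i,\quad \|x_i\|^2\ge1,\quad i=1,\dots,N.\end{aligned}$$

Eliminating the controls leaves $y=(x_1,\dots,x_N)$. The eigenvalues of $\nabla^2f$ are $2$, $2+2\kappa$, $4$ and $6$, so $f$ has condition number 3.

Fix any $\tau\ge2$. Define

$$r_i=a_{i-1}+b_i-1,\qquad h_i=-g_i=\|x_i\|^2-1,\qquad \rho(t)=t+\tau[-t]_+\ge|t|.$$

With $r=(r_1,\dots,r_N)$, set

$$E=\|r\|^2+\kappa a_N^2,\qquad P=\sum_i\rho(h_i),\qquad D=\|r\|^2+P.$$

Then

$$\Phi=E+P=D+\kappa a_N^2 .\tag{2}$$

The only zero of $\Phi$ is the optimal trajectory $y^*$, which stays at $(0,1)$. We work in the compact sublevel set

$$\Omega=\{y:\Phi(y)\le1/25\}.$$

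Put $r_{N+1}=\kappa a_N$ and $v_i=(r_{i+1},r_i)$. Then $\nabla_{x_i}E=2v_i$ and $\|v_i\|\le\sqrt E$. The component of $v_i$ along $(b_i,-a_i)$ is measured by

$$\gamma_i=r_{i+1}b_i-r_ia_i .\tag{3}$$

The mechanism is as follows. The equations $r_i=h_i=0$ describe transitions along the circle from near $(0,1)$ to near $(1,0)$. The distances to these two points are roughly squared at each step, backward and forward in time respectively. The terminal cost can be removed only by postponing the transition past the end of the horizon. When the transition is near time $N/2$, the gain from postponing it slightly is doubly exponentially small.

### 3.2. Geometry of the sublevel set

**Lemma 2.** *The only stationary or KKT point within distance $1/4$ of $\Omega$ is $y^*$. At $y^*$ the constraint gradients are orthogonal, all multipliers equal 1, and the Hessian of the Lagrangian is at least $I/25$ on the tangent space.*

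**Proof.** The function $\sqrt E$ is $\sqrt2$-Lipschitz. At such a point, therefore,

$$\|v_i\|\le\tfrac15+\tfrac{\sqrt2}4<\sqrt{\tfrac{24}{25}}-\tfrac14\le\|x_i\|.$$

The multiplier equation is $v_i=(\lambda_i-1)x_i$. Hence $0<\lambda_i<2$, and $h_i=\gamma_i=0$ for all $i$.

For $i<N$ we have

$$(2-\lambda_i)x_i=x_i-v_i=(1-b_{i+1},\,1-a_{i-1}),$$

so $a_i,b_i\ge0$. The second coordinate of this identity also holds for $i=N$, giving $b_N\ge0$.

Suppose that $r_i<0$. Then $0\le b_i<1$, so $a_i\ne0$. If $i<N$, (3) gives $r_{i+1}<0$. If $i=N$, (3) gives $r_N=\kappa b_N\ge0$, a contradiction. Hence no $r_i$ is negative. Starting from $a_0=0$, induction gives $b_i=1$ and $a_i=0$ for all $i$.

At $y^*$ we have $v_i=0$, so $\lambda_i=1$. The Lagrangian is then $E$, whose Hessian in the tangent coordinates $a_i$ is $2\operatorname{diag}(1,\dots,1,\kappa)$. The gradients are orthogonal because $g_i$ depends only on $x_i$. $\square$

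For $y\in\Omega$, define the *transition time* $j=j(y)$ as the least $i\in\{1,\dots,N-1\}$ with $a_i>b_{i+1}$. Set $j=N$ if there is none. Let $\theta=\sqrt{3/5}$.

**Lemma 3.** *Let $y\in\Omega$. All coordinates have absolute value below $1.02$, and all except possibly $a_N$ exceed $-1/4$. Moreover:*

1. *If $1\le i<j$, then $|a_i|\le3/5$ and $b_i\ge\theta$.*
2. *If $j<i\le N$, then $|b_i|\le3/5$ and $|a_i|\ge\theta$, with $a_i>0$ when $i<N$.*
3. *We have $b_j\ge2/5$. If $j<N$, then also $a_j\ge2/5$.*
4. *For every $y'\in\Omega$, we have $|j(y)-j(y')|\le1+20\|y-y'\|^2$.*

**Proof.** By (2), $|h_i|\le1/25$ and $4/5\le a_{i-1}+b_i\le6/5$. These give the coordinate bounds. They also show that if one coordinate of $x_i$ has absolute value at most $3/5$, the other has absolute value at least $\theta$.

For $i<j$, the inequality $a_i\le b_{i+1}$ gives $a_i\le3/5$. This proves part 1.

If $j<N$, then $b_{j+1}<a_j$ gives $|b_{j+1}|\le3/5$. Whenever $|b_i|\le3/5$ and $i<N$, we get $a_i\ge\theta$ and hence $b_{i+1}\le6/5-\theta<3/5$. Part 2 follows by induction.

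Part 3 follows from $a_{j-1}\le b_j$ and, for $j<N$, from $a_j>b_{j+1}$.

Finally, each index strictly between $j(y)$ and $j(y')$ contributes at least $2(\theta-3/5)^2>1/20$ to $\|y-y'\|^2$. This proves part 4. $\square$

For integers $m\ge1$, define

$$\omega_m=2^{-2^{m-1}},\qquad e_m=\Phi-\kappa+\kappa\omega_m,\qquad W_m=\{y\in\Omega:m<j(y)\le N-m\}.$$

**Lemma 4.** *Let $y\in\Omega$. If $j>m$, then $a_1^2\le4D+\omega_m$. If $j\le N-m$, then $b_N^2\le4D+\omega_m$ and*

$$0.9\,D\le e_m\le1.02\,D+\kappa\omega_m .\tag{4}$$

**Proof.** Put $s=\sqrt D\le1/5$. For $j<i<N$,

$$|1-a_i|=\frac{|b_i^2-h_i|}{1+a_i}\le\tfrac47\big(b_i^2+|h_i|\big).$$

Also $|h_i|\le s^2-r_{i+1}^2\le s-|r_{i+1}|$. Since $b_{i+1}=r_{i+1}+1-a_i$, we obtain

$$|b_{i+1}|\le\tfrac47b_i^2+s\le\max\{2s,\tfrac87b_i^2\}.$$

We have $|b_{j+1}|\le3/5$ and $\frac87(2s)^2\le2s$. Induction gives

$$|b_{j+1+t}|\le\max\Big\{2s,\ \tfrac78\big(\tfrac{24}{35}\big)^{2^t}\Big\}.$$

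Since $(24/35)^2<1/2$, it follows that $b_N^2\le4D+\omega_{N-j}$ when $j<N$.

The same argument runs backward from $a_{j-1}$, using $a_{i-1}=r_i+1-b_i$. It gives $a_1^2\le4D+\omega_{j-1}$ when $j>1$.

Finally, (4) follows from $\Phi-\kappa=D+\kappa h_N-\kappa b_N^2$ and $|h_N|\le D$. $\square$

If $j(y)<N$, then (4) with $m=1$ gives $\Phi(y)\ge1/100$. Also $\|y-y^*\|\ge|a_N|\ge\theta$. With Lemma 2, this yields the following.

**Corollary 1.** *If $y\in\Omega$ and $j(y)<N$, then $\Phi(y)\ge1/100$, and $y$ is farther than $1/4$ from every stationary point and every KKT point.*

The curvature of the obstacle also limits the length of a step.

**Lemma 5.** *If $D\le\varepsilon$ on the segment $[y,y']$, then $\|y-y'\|^2\le8\varepsilon$.*

**Proof.** Use $\sum_i|h_i|\le D$ in the identity

$$\|y-y'\|^2=2\sum_i\Big[h_i(y)+h_i(y')-2h_i\big(\tfrac{y+y'}2\big)\Big].\qquad\square$$

## 4. Iteration complexity analysis

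### 4.1. Estimates for the predicted decrease

The first estimate shows that any excess of $\Phi$ over the level $\kappa$ is removed quickly.

**Lemma 6.** *On $\Omega$ we have $3P+\|\gamma\|^2\le4\Delta$. On $W_m$ we have $e_m\le4000(\Delta+\omega_m)$.*

**Proof.** For P1,

$$\ell(y;d)+3\|d\|^2-\Phi(y)=\sum_i\big[2v_i^Td_i+3\|d_i\|^2+\rho(h_i+2x_i^Td_i)-\rho(h_i)\big].$$

Choose

$$d_i=-\frac{h_i}{2\|x_i\|^2}\,x_i-\frac{\gamma_i}{3\|x_i\|^2}\,(b_i,-a_i).$$

Then $h_i+2x_i^Td_i=0$. The radial part of $d_i$ contributes at most

$$\frac{\|v_i\||h_i|}{\|x_i\|}+\frac{3h_i^2}{4\|x_i\|^2}\le\frac{|h_i|}4$$

to $2v_i^Td_i+3\|d_i\|^2$. The tangential part contributes $-\gamma_i^2/(3\|x_i\|^2)\le-\gamma_i^2/4$. Summation proves the first claim.

Equation (3) gives the recursions

$$r_{i+1}=\frac{a_i}{b_i}r_i+\frac{\gamma_i}{b_i}\quad(i<j),\qquad r_i=\frac{b_i}{a_i}r_{i+1}-\frac{\gamma_i}{a_i}\quad(i>j).\tag{5}$$

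For $j<N$, the second starts with $r_N=\kappa b_N-\gamma_N/a_N$. By Lemma 3, the ratios $a_i/b_i$ and $b_i/a_i$ in (5) have absolute value at most $\theta$, and the denominators have absolute value at least $\theta$. Young's convolution inequality gives

$$\|r\|\le\frac{|r_1|+\kappa|b_N|}{\sqrt{1-\theta^2}}+\frac{\|\gamma\|}{\theta(1-\theta)}\le\tfrac85\big(|r_1|+\kappa|b_N|\big)+6\|\gamma\|.\tag{6}$$

The term $\kappa|b_N|$ may be omitted when $j=N$.

Now let $y\in W_m$, $s=\sqrt D$ and $\omega=\omega_m$. We have $|r_1|=|1-b_1|\le\frac47(a_1^2+|h_1|)$ and $|h_1|\le\sqrt P/5$. Lemma 4 gives $a_1^2\le\frac45s+\sqrt\omega$ and $|b_N|\le2s+\sqrt\omega$. Therefore

$$|r_1|+\kappa|b_N|\le\tfrac12s+\tfrac58\sqrt\omega+\tfrac18\sqrt P .$$

Combining this with (6) and $s\le\|r\|+\sqrt P$ yields

$$s\le5\sqrt\omega+6\sqrt P+30\|\gamma\|.$$

By the Cauchy-Schwarz inequality,

$$D\le\big(\tfrac{25}4+12+900\big)\big(4\omega+3P+\|\gamma\|^2\big)\le3673(\omega+\Delta).$$

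The second claim now follows from (4). $\square$

The next estimate is a quantitative form of Lemma 2.

**Lemma 7.** *There is an absolute constant $C_0$ such that $\Delta\ge2^{-2^{N/2+C_0}}\,\Phi$ on $\Omega$.*

**Proof.** Put $\delta=\sqrt\Delta$. All constants in this proof are absolute. Since $\Phi\le1$, we may assume that $\delta$ is below any fixed positive constant. Lemma 6 gives $\|\gamma\|=O(\delta)$ and $P=O(\delta^2)$.

Expanding (3) gives

$$\gamma_i=a_i(1-a_{i-1})-b_i(1-b_{i+1})\quad(i<N),\qquad \gamma_N=a_N\big(1-a_{N-1}-(1-\kappa)b_N\big).\tag{7}$$

Solve (7) for $a_i$ when $i<j$, and for $b_i$ when $i>j$. The respective divisors $1-a_{i-1}$ and $1-b_{i+1}$, or $1-\kappa$ for $i=N$, lie in $[2/5,5/4]$. Using Lemma 3 and $1-t\ge(1-t^2)/2$, we obtain

$$\begin{aligned}a_i&\ge\tfrac14a_{i+1}^2-O(\delta)&&(1\le i<j),\\ b_i&\ge\tfrac14b_{i-1}^2-O(\delta)&&(j<i\le N),\\ 1-b_1&\ge\tfrac14a_1^2-O(\delta).\end{aligned}\tag{8}$$

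Define

$$U=(1-b_1)\prod_{1\le i<j}\frac{a_i}{b_i},\qquad V=\kappa b_N\prod_{j<i<N}\frac{b_i}{a_i},$$

where $V$ is used only when $j<N$. Every factor has absolute value at most 1 and is at least $-O(\delta)$. Hence $U,V\ge-O(\delta)$. Summing the geometrically damped errors in (5) gives $r_j=-U+O(\delta)$ and, for $j<N$, $r_{j+1}=V+O(\delta)$.

*Case $j<N$.* Equation (3) at $i=j$ gives $a_jU+b_jV=O(\delta)$. Since $a_j,b_j\in[2/5,1.02]$, both $U$ and $V$ are $O(\delta)$.

Consider the two sequences

$$(a_j,a_{j-1},\dots,a_1,1-b_1)\qquad\text{and}\qquad(b_j,b_{j+1},\dots,b_N).$$

Write the shorter one as $t_0,\dots,t_q$, so that $q\le N/2$. Then $t_0\ge2/5$, and (8) gives $t_{l+1}\ge t_l^2/4-c\delta$ for a constant $c>0$.

If $c\delta\le32^{-2^q}$, induction gives $t_l\ge8\cdot32^{-2^l}$ for $l\le q$. The denominators in $U$ and $V$ are positive and below $1.02$, so

$$\max\{U,V\}\ge\kappa\,32^{-2^{q+1}}.$$

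Otherwise $c\delta>32^{-2^q}$. In both cases $\delta\ge c'\,32^{-2^{N/2+1}}$ for a constant $c'>0$, which proves the claim.

*Case $j=N$.* Here $\gamma_N=a_N(\kappa b_N+U+O(\delta))$. The bracket is at least $\kappa/5$ for small $\delta$, so $a_N=O(\delta)$.

All $b_i$ are positive, so $|1-b_i|\le a_i^2+|h_i|$. Thus (7) gives $|a_i|=O(a_{i+1}^2+\delta)$ for $i<N$. For small $\delta$, backward induction gives $a_i=O(\delta)$ uniformly in $i$. Then $r_1=O(\delta)$, and (6) gives $\|r\|=O(\delta)$. Hence $\Phi=O(\delta^2)=O(\Delta)$. $\square$

### 4.2. Main results

The *path* of an iteration is the polygonal line through its iterates. If $y^0\in\Omega$ and (A) holds, the path stays in $\Omega$.

**Lemma 8.** *Assume (A) and (B). Suppose that the path starting at $y^k$ stays in $W_m$ up to a point on its $T$-th segment. Then its length up to that point is at most*

$$\frac{25000}{\eta}\sqrt{D(y^k)}+190\,T\sqrt{\omega_m}.$$

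**Proof.** Write $\omega=\omega_m$ and $\varepsilon_t=e_m(y^{k+t})$. For $t<T$, Lemma 6 and (B) give

$$\varepsilon_{t+1}-4000\omega\le\Big(1-\frac\eta{4000}\Big)(\varepsilon_t-4000\omega).$$

By (4), it follows that

$$\varepsilon_t\le1.02\,D(y^k)\Big(1-\frac\eta{4000}\Big)^t+4000\omega .$$

On the relevant part of the segment starting at $y^{k+t}$, (A) and (4) give $D\le\varepsilon_t/0.9$. By Lemma 5, this part has length at most

$$3\sqrt{\varepsilon_t}\le3.03\sqrt{D(y^k)}\Big(1-\frac\eta{8000}\Big)^t+190\sqrt\omega .$$

Summing over $t<T$ proves the claim. $\square$

Define

$$K_0=\min\{k:j(y^k)=N\},\qquad K=\min\{k:\Phi(y^k)<1/100\},$$

with value $\infty$ if the set is empty. By Corollary 1, $K_0\le K$, and no iterate before $K_0$ is within $1/4$ of a stationary or KKT point.

**Theorem 1.** *For each $\eta\in(0,1]$ there is a constant $C$, depending only on $\eta$, with the following property. Let $N\ge C$ and $\tau\ge2$. Let $y^0\in\Omega$, feasible or not, satisfy $j(y^0)\le N/2$. Then every iteration on P1 that satisfies (A) and (B) converges to $y^*$, and*

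$$2^{2^{N/2-C}}\le K_0\le K\le2^{2^{N/2+C}}.$$

**Proof.** Lemma 7 and (B) give

$$\Phi(y^k)\le\tfrac1{25}\Big(1-\eta\,2^{-2^{N/2+C_0}}\Big)^k .$$

This proves the upper bound. It also proves convergence, because $\Omega$ is compact and $y^*$ is the only zero of $\Phi$.

By Lemma 5, every step has squared length at most $8/25$. By Lemma 3, it changes $j$ by at most 7. Let $k$ be the first index with $j(y^k)\ge N/2$. Then $k\le K_0$ and $j(y^k)\le N/2+7$.

Put

$$R=5000/\eta+2,\qquad m=\lfloor N/2-8-20R^2\rfloor,$$

and take $N$ large enough that $m\ge1$. By Lemma 3, every point of $\Omega$ within distance $R$ of $y^k$ belongs to $W_m$. Since $y^{K_0}\notin W_m$, the path from $y^k$ first reaches distance $R$ on its $T$-th segment for some $T\le K_0$.

Lemma 8 and $D(y^k)\le1/25$ give $R\le5000/\eta+190\,T\sqrt{\omega_m}$. Hence

$$K_0\ge\frac1{95\sqrt{\omega_m}}=\frac{2^{2^{m-2}}}{95}.$$

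Since $N/2-m$ is bounded in terms of $\eta$ alone, the lower bound follows. $\square$

The constant $C$ from this proof is large. More accurately prepared guesses give bounds that are effective at short horizons.

For $3\le J<N$, define a trajectory $\bar y(J)$ on the unit circle in the first quadrant by

$$a_J=b_J=1/\sqrt2,\qquad b_i=1-a_{i-1}\quad(i>J),\qquad a_i=1-b_{i+1}\quad(1\le i<J).$$

It is feasible, and $r_i=0$ for $2\le i\le N$. On the quarter circle, $1-b_i\le a_i^2$. Thus $a_i\le a_{i+1}^2\le1/2$ for $1\le i<J$, and $|r_1|\le a_1^2\le2^{-2^{J-1}}$. Consequently,

$$\Phi(\bar y(J))\le\kappa+\omega_{J+1}\le\tfrac1{25},\qquad D(\bar y(J))\le\omega_{J+1},\qquad j(\bar y(J))=J.\tag{9}$$

**Theorem 2.** *Consider P1 with $N\ge8$ and $\tau\ge2$, and put $q=\lfloor N/2\rfloor$.*

1. *Suppose that $y^0\in\Omega$, $j(y^0)=q$ and $D(y^0)\le10^{-11}\eta^2$. Then (A) and (B) imply $K_0\ge2^{2^{q-4}-11}$.*
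2. *Suppose that $y^0=\bar y(q-1)$. Then (A) alone implies $K_0\ge2^{2^{q-2}-4}$.*

**Proof.** We may assume $K_0<\infty$. At points of $\Omega$ within distance $1/5$ of $y^0$, the transition time differs from $j(y^0)$ by at most 1. The path therefore first reaches distance $1/5$ on its $T$-th segment for some $T\le K_0$.

In part 1, the path stays in $W_{q-2}$ until then. Lemma 8 gives

$$\tfrac15\le0.08+190\,T\sqrt{\omega_{q-2}},$$

which implies the bound.

In part 2, we have $j\le q\le N-q$ until then. By (A) and (9), $\Phi\le\kappa+\omega_q$ along the path, so (4) gives $0.9D\le1.02\,\omega_q$ on this portion. By Lemma 5, each of its pieces has length at most $\sqrt{10\omega_q}$. Hence $T\ge1/(16\sqrt{\omega_q})$, as claimed. $\square$

Finally, quadratic data cannot produce a higher order of growth.

**Theorem 3.** *Let $H\ge2$ be an integer. In P0, let $p\ge1$ and let $f$ and the $g_i$ be polynomials of degree at most 2. Suppose that their coefficients and $\tau$ are rational, have absolute value at most $H$, and have a common denominator at most $H$. If an iteration satisfies (B) and stays in $[-H,H]^n$, then at most*

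$$\eta^{-1}H^{2^{c(n+p)}}$$

*iterates are farther than $1/H$ from every stationary point. Here $c$ is an absolute constant.*

**Proof.** Divide $[-H,H]^n$ into closed grid cubes of side $1/(nH)$. An iterate of the stated kind lies in a cube $Q$ that contains no stationary point.

Let $S=(n+1)^2H^3$, which bounds $|f|$ and each $|g_i|$ on the box. Consider the compact set

$$Z=\{(y,\lambda,\xi):y\in Q,\ 0\le\lambda_i\le\tau,\ 0\le\xi_i\le S,\ \xi_i\ge g_i(y)\}$$

and the polynomial

$$G=12\sum_i(\tau\xi_i-\lambda_ig_i)+\Big\|\nabla f+\sum_i\lambda_i\nabla g_i\Big\|^2 .$$

By (1), $\min_ZG=12\min_Q\Delta>0$. There are $n+2p$ variables, and all degrees are at most 4. After denominators are cleared, all coefficients are integers of size $(npH)^{O(1)}$.

Apply Theorem A of the Appendix to a component of $Z$ that contains a minimizer. It gives $\min_Q\Delta\ge H^{-2^{O(n+p)}}$. By (B), the step from each such iterate reduces $\Phi$ by at least $\eta$ times this amount, and no step increases $\Phi$. Since $|\Phi|\le(1+pH)S$ on the box, the bound follows. $\square$

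For fixed quadratic stage data, a fixed weight and uniformly bounded states and controls, $H$ is constant and $n+p=O(N)$. Theorems 1 and 3 therefore show that, under (A) and (B), the worst-case number of iterations needed to approach a stationary point is $2^{2^{\Theta(N)}}$.

## 5. Trajectory planning examples

### 5.1. Two standard rules

For P1, keep the convex cost and linearize only the obstacle constraints. The subproblem minimizes

$$M(y;z)=f(y)+\tau\sum_i\big[1+\|z_i\|^2-2z_i^Tx_i\big]_+ .\tag{10}$$

Plain linearization uses $z_i=x_i^k$. The projection rule uses the boundary point $z_i=x_i^k/\|x_i^k\|$.

**Proposition 1.** *Let $\tau\ge2$. Plain linearization satisfies (A) and (B) with $\eta=1$. So does the projection rule when $y^0\in\Omega$ is feasible. From such a start, the iterates of either rule are feasible and are unchanged if subproblem $k$ uses any weight $\tau_k\ge2$.*

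**Proof.** Since $\nabla^2f\preceq6I$, Lemma 1 applies with $L=3$. This proves the first statement.

Let $y^k\in\Omega$ be feasible. Both rules are then admissible and have $\|z_i\|\ge1$. For any weight $\tau_k\ge2$, the minimizer of (10) has $E\le M\le1/25$, so $\|v_i\|\le1/5$.

If the $i$-th bracket were positive at the minimizer, optimality would give $x_i=\tau_kz_i-v_i$. Then

$$2z_i^Tx_i\ge4\|z_i\|^2-\tfrac25\|z_i\|>1+\|z_i\|^2,$$

a contradiction. Thus all slacks vanish. The point $y^{k+1}$ is therefore the unique minimizer of $f$ over the half-planes, so it is feasible and independent of $\tau_k$.

Finally, let $t=\|x_i^k\|\ge1$ and $z=x_i^k/t$. The identity

$$1+t^2-2tz^Tx=t(2-2z^Tx)+(t-1)^2$$

shows that the projection model is nowhere larger than the plain model. Lemma 1 applies with $\sigma=1$, and induction completes the proof. $\square$

### 5.2. Initial trajectories

The following figures are consequences of the theorems, and no simulation is involved.

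*A two-decimal guess.* Take

$$x_1=(0.28,0.96),\quad x_2=(0.71,0.71),\quad x_3=(0.96,0.28),\quad x_i=(1,0)\ \ (i\ge4).$$

This trajectory is feasible, with $\Phi=0.0316$ and $j=2$. Both standard rules need $2^{2^{N/2+O(1)}}$ iterations from it. The hypotheses of Theorem 1 on $y^0$ also hold in a neighbourhood, which contains infeasible guesses. Under the projection rule, the later iterates do not change if each initial waypoint is multiplied by an arbitrary positive number.

*A short horizon.* Let $N=24$, and round every coordinate of $\bar y(12)$ upward to 14 decimals. The result is feasible, lies in $\Omega$, and has $j=12$ and $D<10^{-12}$. By part 1 of Theorem 2, both standard rules need at least $2^{245}>10^{73}$ iterations.

*Arbitrary admissible points.* Let $N=16$ and $y^0=\bar y(7)$. By part 2 of Theorem 2, every sequence of admissible approximation points needs at least $2^{60}$ iterations.

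In an implementation, the effect would appear as premature termination. The total decrease of $\Phi$ is at most $1/25$. A test that stops when the decrease falls below a tolerance larger than $1/(25(K_0-1))$ therefore stops before iteration $K_0$. The returned trajectory has $\Phi\ge1/100$ and is farther than $1/4$ from every KKT point.

Some restriction on the approximation points is necessary for any such bound. The choice $z_i=(0,1)$ for all $i$ returns $y^*$ in one step, but it is not admissible at the guesses above. The lower bounds do not cover steps that violate (A), such as restarts and some momentum or curvilinear steps.

## 6. Conclusion

Within the class defined by (A) and (B), no choice of boundary points gives an iteration bound that is polynomial, or even singly exponential, in the horizon. The obstruction already occurs with linear dynamics, a well-conditioned convex cost and one circular obstacle. On this example, from the stated initial guesses, all such rules take $2^{2^{N/2+O(1)}}$ iterations. For rational quadratic data and bounded iterates, doubly exponential growth is also the worst possible for approaching a stationary point. A substantially better guarantee requires further assumptions on the problem or the initial guess, or steps outside this class.

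## Appendix. A bound on polynomial minima

**Theorem A** (Jeronimo, Perrucci and Tsigaridas [12, Theorem 1]). *Let $Z\subset\mathbb R^\nu$, $\nu\ge2$, be defined by $\mu$ polynomial equations and non-strict inequalities. Suppose that these polynomials and a polynomial $G$ have integer coefficients of absolute value at most $B$ and degrees at most an even integer $d$. If the minimum of $G$ on a compact connected component of $Z$ is nonzero, then its absolute value is at least*

$$\big(2^{4-\nu/2}\max\{B,2\nu+2\mu\}\,d^\nu\big)^{-\nu2^\nu d^\nu}.$$
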